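# Adaptive Optimization with Wrong Models: Global Convergence of Least Squares under Gibbs Dithers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive optimization alternates between fitting a model to a plant and applying a dithered minimizer of that model. This paper studies the loop when no parameter value describes the plant. The estimator is least squares, and the measured output is a noisy scalar that enters the cost additively. We draw the input from the Gibbs distribution of the predicted cost. Under integrability and nondegeneracy conditions, for models with a constant term, the estimates converge almost surely to a stationary point of the true entropy-regularized cost, however large the modeling error. A resetting safeguard is used and acts only finitely often. For convex, level-bounded costs of polynomial growth in $m$ variables, a quadratic model at dither level $\varepsilon$ has long-run excess cost at most $m\varepsilon$, and this bound is sharp. For convex costs within bounded distance of a model with known positive definite quadratic part and unknown affine part, a logarithmically vanishing dither gives the exact optimal cost without resetting. Conversely, on a finite set of at least six inputs, Gibbs rules are the only smooth, strictly monotone rules of full support whose mean dynamics have no cycles for any plant and model. We also exhibit a strongly convex problem with a wrong affine model on which uniform dithering fails to converge almost surely.**

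***Index Terms*—Adaptive optimization, identification, model mismatch, stochastic dither, least squares, global stability**

## I. Introduction

A physical system is often optimized through a model whose parameters are estimated during operation. The inputs then serve two purposes, since they determine both the cost and the data. Xie, Liang, Wang, Yin, and Chen [1] reconciled these purposes by adding an independent uniform dither. Their analysis first shows that the estimates tend to the true parameter and then deduces convergence of the optimizer. They suggest nonsmooth problems and more general plant models as further topics.

When the model structure is wrong, there is no true parameter and this separation is unavailable. The best fit depends on where the plant has been operated, and the operating point depends on the fit. Excitation makes the fit well defined, but it does not make this feedback loop stable.

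The difficulty is familiar in real-time optimization. Repeated fitting and optimization can miss the plant optimum [2], and common remedies correct the model with estimates of plant gradients [3], [4]. It also arises in self-tuning extremum control with quadratic models [5]. Besbes and Zeevi [6] showed that a wrong linear model can find an optimal price, in one dimension, under a curvature condition, by refitting on fresh batches. In the theory of misspecified learning, beliefs can cycle [7], [8], and convergence has been proved under structural restrictions such as a scalar parameter [9]. Contraction arguments for smooth exploration rules require the rule to respond weakly to the estimates [10].

This paper asks whether the dither can be chosen so that the least squares (LS) loop converges in every dimension, for modeling errors of every size. The main contributions are as follows.

1) With Gibbs dithers and finitely many resets, LS is globally stable and converges almost surely under Assumptions 2.1 and 3.1. Neither convexity nor continuity of the plant is needed (Theorem 3.1).
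2) For convex, level-bounded costs of polynomial growth, a quadratic model attains the sharp excess-cost bound $m\varepsilon$ (Theorem 3.2).
3) For convex costs with a known quadratic part and bounded mismatch from an affine model, plain LS with a slowly vanishing dither attains the optimal cost (Theorem 4.1).
4) On finite sets of at least six inputs, the absence of cycles in the mean dynamics characterizes Gibbs rules among smooth, strictly monotone rules of full support (Theorem 5.1). The uniform dither of [1] can fail under mismatch (Proposition 5.1).

The closest earlier work is in variational inference. Salimans and Knowles [11] observed that regression under an exponential-family density expresses stationarity of an unnormalized Kullback–Leibler divergence, and they proposed a running regression algorithm. Identity (5) below is their observation in our notation. Related regression schemes are analyzed in [12], and a related identity underlies soft Q-learning [13]. This divergence need not be convex or coercive in the parameters, so the identity alone does not give stability. Our stability proof uses a second function, built from the memory of LS. To our knowledge, the resulting global theorem, the vanishing-dither theorem, and the converse results are new. We also use the ODE method [14], expanding truncations [15], and the Łojasiewicz approach to stochastic approximation [16].

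Section II formulates the problem. Sections III and IV treat constant and vanishing dithers. Section V examines other dithers, and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

Let $\mathcal U\subset\mathbb R^m$ be a Borel set of inputs with a nonzero $\sigma$-finite reference measure $\nu$. The problem is

$$J^*=\inf_{u\in\mathcal U}J(u),\qquad J(u)=f_0(u)+X(u),\tag{1}$$

where $f_0$ is known and the plant $X$ is unknown. Both are real Borel functions. Applying an input $v_k$ produces the measurement $x_k=X(v_k)+d_k$. Let $\mathcal F_k$ denote the history through time $k$.

*Assumption 2.1:* For some constants $\beta>2$ and $C_d<\infty$,
$$\mathbb E[d_{k+1}\mid\mathcal F_k,v_{k+1}]=0,\qquad \mathbb E[|d_{k+1}|^\beta\mid\mathcal F_k,v_{k+1}]\le C_d .$$

The designer chooses a Borel regressor $\phi:\mathcal U\to\mathbb R^s$ and predicts the cost by
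$$J_\theta(u)=f_0(u)+\phi^\top(u)\theta .$$
We do not assume that $X=\phi^\top\theta$ for any $\theta$. The estimator is

$$\begin{aligned}
R_{k+1}&=R_k+\frac{\phi(v_{k+1})\phi^\top(v_{k+1})-R_k}{k+1},\\
b_{k+1}&=b_k+\frac{\phi(v_{k+1})x_{k+1}-b_k}{k+1},\qquad \theta_k=R_k^{-1}b_k .
\end{aligned}\tag{2}$$

This is the recursive LS algorithm of [1, Section IV], with $P_k=(kR_k)^{-1}$. Write $z_k=(R_k,b_k)$.

*Remark 2.1:* If a vector state is measured and enters a known cost nonlinearly, the realized cost can serve as the scalar output, provided Assumption 2.1 holds for it. Regression on the vector state itself is not covered here.

## III. Adaptive Optimization with a Constant Dither Level

Fix $\varepsilon>0$ and define
$$Z(\theta)=\int e^{-J_\theta/\varepsilon}d\nu,\qquad \Theta=\{\theta:Z(\theta)<\infty\},\qquad p_\theta=\frac{e^{-J_\theta/\varepsilon}}{Z(\theta)} .$$
Drawing the input from $p_\theta$ is called *Gibbs dithering*. With $\mathbb E_\theta$ denoting expectation under $p_\theta$, put
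$$M(\theta)=\mathbb E_\theta[\phi\phi^\top],\qquad h(\theta)=\mathbb E_\theta[\phi\,(X-\phi^\top\theta)].$$

*Assumption 3.1:*

(i) $\Theta$ is nonempty and open, $\int e^{-J/\varepsilon}d\nu<\infty$, and $|X|\le C(1+\|\phi\|)^n$ for some $C,n$.

(ii) The first component of $\phi$ is $1$, and $\nu\{u:\omega^\top\phi(u)=0\}=0$ for every $\omega\ne0$.

Choose increasing compact sets $K_0,K_1,\dots$ in $\Theta$ such that every compact subset of $\Theta$ lies in one of them.

> **Algorithm 1** Adaptive Optimization with Gibbs Dithers
>
> **Initialization:** Choose $\theta_1\in K_0$ and set $z_1=(M(\theta_1),M(\theta_1)\theta_1)$.
>
> **At each time $k\ge1$:**
> - Draw $v_{k+1}$ from $p_{\theta_k}$, apply it, and measure $x_{k+1}$.
> - Update the estimate by (2).
> - If $j$ resets have occurred and $\theta_{k+1}\notin K_j$, reset $z_{k+1}=z_1$. The time index is not reset.

### A. Convergence analysis of $\theta_k$

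Define
$$V=-\varepsilon\log Z,\qquad w=\varepsilon^{-1}\mathbb E_\theta[X-\phi^\top\theta],$$
and
$$F(\theta)=V+\varepsilon w=\mathbb E_\theta[J+\varepsilon\log p_\theta].\tag{3}$$
Thus $F$ is the entropy-regularized cost incurred on the *true* plant, and $V$ is the model's prediction of it.

*Theorem 3.1:* Under Assumptions 2.1 and 3.1, with probability one (w.p.1) Algorithm 1 resets finitely often and $\theta_k$ converges to a possibly random point $\theta_\infty\in\Theta$. Moreover,
$$h(\theta_\infty)=0,\qquad w(\theta_\infty)=0,\qquad \nabla F(\theta_\infty)=0 .$$

We give the deterministic part of the proof here and complete it in the Appendix. The mean dynamics of (2) are

$$\dot R=M(\theta)-R,\qquad \dot b=\mathbb E_\theta[\phi X]-b,\qquad\text{so that}\quad \dot\theta=R^{-1}h(\theta).\tag{4}$$

Since $\Theta$ is open, $\|\phi\|$ has an exponential moment under $p_\theta$, locally uniformly in $\theta$. Hence $Z,M,h,w$ are analytic on $\Theta$ and may be differentiated under the integral. Also $M(\theta)>0$ by Assumption 3.1(ii).

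Let $q_\theta=e^{-J_\theta/\varepsilon}$ and $q_*=e^{-J/\varepsilon}$, and define
$$L(\theta)=\int q_\theta\Big(\log\frac{q_\theta}{q_*}-1\Big)d\nu=Z\,(w-1).$$
Differentiating the two expressions gives

$$\nabla L=-\varepsilon^{-2}Zh=\varepsilon^{-1}Z(\nabla F-w\nabla V).\tag{5}$$

Along (4), therefore,

$$\dot L=-ZQ,\qquad Q=\varepsilon^{-2}h^\top R^{-1}h .\tag{6}$$

Because the first regressor is $1$, we have $R_{11}=1$ and $h^1=\varepsilon w$. The Cauchy–Schwarz inequality then gives

$$Q\ge w^2.\tag{7}$$

*Lemma 3.1:* Under Assumption 3.1, for $c>0$ and $C\in\mathbb R$, the sets $\{L\le C,\ Z\ge c\}$ and $\{L\le-c\}$ are compact subsets of $\Theta$.

*Proof:* We have
$$L+\int q_*d\nu=\int\psi(q_\theta/q_*)\,q_*d\nu,\qquad \psi(t)=t\log t-t+1\ge0 .$$
For a sequence $\theta_n$ in the first set, the functions $q_{\theta_n}/q_*$ are therefore uniformly integrable under the finite measure $q_*\nu$.

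Suppose $\|\theta_n\|\to\infty$, and pass to a subsequence along which $\theta_n/\|\theta_n\|$ converges. By Assumption 3.1(ii), $q_{\theta_n}$ tends to $0$ or $\infty$ almost everywhere. Fatou's lemma excludes $\infty$ on a set of positive measure. Uniform integrability then gives $Z(\theta_n)\to0$, a contradiction. So the set is bounded.

If $\theta_n\to\theta$, uniform integrability gives $Z(\theta)<\infty$. Thus $\theta\in\Theta$, and the set is closed by continuity.

Finally, Jensen's inequality gives $L\ge Z\big(\log(Z/\int q_*d\nu)-1\big)$. So $L\le-c$ bounds $Z$ away from zero. ∎

The set $\{L\le0\}$ is not compact, since $L$ tends to zero from below as the constant term tends to $+\infty$. The next lemma shows that the memory of LS forces $L$ strictly below zero.

*Lemma 3.2:* Under Assumption 3.1, the solution of (4) starting at $z_1$ exists up to a finite time $T\ge 0$ at which $L(\theta(T))<0$.

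*Proof:* Define $\bar F$ by $\dot{\bar F}=F(\theta)-\bar F$ and $\bar F(0)=V(\theta_1)$. We first show that

$$V(\theta(t))\le\bar F(t).\tag{8}$$

The function $V$ is concave, with gradient $\mathbb E_\theta\phi$. For fixed $\vartheta\in\Theta$,
$$V(\vartheta)\le V(\theta)+\mathbb E_\theta[\phi^\top(\vartheta-\theta)]=F(\theta)+\mathbb E_\theta[\phi^\top\vartheta-X].$$
Let $\Delta=\bar F+(R\vartheta-b)^1-V(\vartheta)$, where the superscript denotes the first component. The last display gives $\Delta(0)\ge0$ and $\dot\Delta\ge-\Delta$. Hence $\Delta(t)\ge0$, and the choice $\vartheta=\theta(t)$ proves (8).

Now put
$$D=(\bar F-V)/\varepsilon\ge0,\qquad Y=e^{\bar F/\varepsilon}L=e^D(w-1).$$
Since $\dot{\bar F}=\varepsilon(w-D)$, (6) and (7) yield
$$\dot Y=e^D\big[(w-1)(w-D)-Q\big]\le-e^D\big[w+(w-1)D\big].$$
While $L\ge0$ we have $w\ge1$, and so $\dot Y\le-w\le-1$. This phase lasts at most $Y(0)$, and $\int w\,dt\le Y(0)$ over it. Throughout the phase,
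$$V\le\bar F\le V(\theta_1)+\varepsilon Y(0),\qquad L\le L(\theta_1).$$
By Lemma 3.1, $\theta$ stays in a compact subset of $\Theta$. The matrix $R$ is an average of values of $M$ on that subset, so it stays bounded and uniformly positive definite. The solution therefore continues until $L<0$. ∎

### B. Convergence analysis of $u_k$

Let $\mathcal U=\mathbb R^m$ with Lebesgue measure. We consider two models.

- *Quadratic model:* $f_0=0$, and $\phi$ lists all monomials of degree at most two.
- *Affine model:* $f_0(u)=\frac12u^\top Hu$ with known $H>0$, and $\phi^\top=(1,u^\top)$.

In both cases let $u_k$ be the minimizer of $J_{\theta_k}$ and $H_k$ its Hessian. Gibbs dithering takes the additive form

$$v_{k+1}=u_k+(\varepsilon H_k^{-1})^{1/2}\xi_{k+1},\qquad \xi_{k+1}\sim N(0,I_m).\tag{9}$$

*Theorem 3.2:* Let Assumption 2.1 hold. Let $J$ be convex, level bounded, and of polynomial growth, and let $u^*$ be a minimizer. For either model, the estimates of Algorithm 1 converge w.p.1 to a deterministic point that does not depend on the initialization. Moreover, w.p.1,
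$$u_k\to u_\infty,\qquad \frac1n\sum_{k=2}^nJ(v_k)\to\bar J\ge J(u_\infty).$$

(a) For the quadratic model, $\bar J\le J^*+m\varepsilon$. Equality holds when $J$ is a norm.

(b) For the affine model, $\bar J\le\mathbb E\,J\big(u^*+(\varepsilon H^{-1})^{1/2}\xi\big)$, where $\xi\sim N(0,I_m)$.

The proof is in the Appendix.

*Remark 3.1:* The bound $m\varepsilon$ is the familiar one for sampling from the Gibbs distribution of a *known* convex cost; compare [17]. Part (a) obtains it from noisy data and a quadratic fit, even for a nonsmooth plant. Part (b) says that the wrong model does at least as well as applying the same dither at the true optimum.

### C. Verification of Assumption 3.1

*Example 1:* Let $\mathcal U$ be bounded, open, and connected, with Lebesgue measure. Let the regressors be bounded, analytic, and linearly independent, with first component $1$. Then $\Theta=\mathbb R^s$, and the assumption holds for all bounded Borel $f_0$ and $X$, because a nonzero analytic function vanishes only on a null set. The number of regressors is arbitrary.

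*Example 2:* The assumption holds in the setting of Theorem 3.2. For the affine model, $\Theta=\mathbb R^{m+1}$. For the quadratic model, $\Theta$ is the open set on which the Hessian is positive definite. A level-bounded convex function grows at least linearly, so $e^{-J/\varepsilon}$ is integrable.

## IV. Adaptive Optimization with a Vanishing Dither

A constant dither leaves a residual cost. For the affine model with bounded mismatch, both this cost and the resets can be removed.

*Theorem 4.1:* Let Assumption 2.1 hold and use the affine model. Suppose that $J$ is convex and that $X=\phi^\top\theta^\circ+\rho$ for some $\theta^\circ$ and some bounded function $\rho$. Run Algorithm 1 without resets, using at time $k$ the dither level
$$\varepsilon_k=(\log(k+2))^{-\gamma},\qquad 0<\gamma<1/3 .$$
Then, w.p.1,
$$J(u_k)\to J^*,\qquad \frac1n\sum_{k=2}^nJ(v_k)\to J^* .$$

The proof is in the Appendix.

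*Remark 4.1:* The bound on $\rho$ may be arbitrarily large and is not known to the algorithm. The plant need not be differentiable. All observations keep equal weight, including those taken far from the optimum.

## V. Other Dithers

### A. A characterization of Gibbs rules

Let $\mathcal U$ consist of $N$ points, and identify functions on it with vectors in $\mathbb R^N$. A *rule* is a $C^\infty$ map $y\mapsto p(y)$ from predicted costs to strictly positive probability vectors. It is *strictly monotone* if its Jacobian satisfies
$$f^\top Dp(y)f<0\quad\text{for all }y\text{ and all nonconstant }f .$$
For example, minimizing the predicted costs after adding independent standard Gaussian perturbations is such a rule. A rule is *Gibbs* if $p_i(y)\propto\nu_ie^{-y_i/\varepsilon}$ for constants $\nu_i,\varepsilon>0$.

Any rule defines an algorithm and mean dynamics (4), with $p_\theta=p(J_\theta)$. In this subsection a *problem* is any triple $(f_0,X,\phi)$ with linearly independent regressors. A constant regressor is not required.

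*Theorem 5.1:*

(a) For a Gibbs rule and any problem, (4) has no nonconstant periodic solution. Under Assumption 2.1, the estimates of the algorithm without resets converge w.p.1 to a zero of $h$.

(b) Let $N\ge6$. For every strictly monotone rule that is not Gibbs, there is a problem with two regressors for which (4) has a nonconstant periodic solution.

The proof is in the Appendix. Part (b) concerns the mean dynamics, and we do not claim that the cycle is attracting. The next example gives failure of a stochastic algorithm itself.

### B. An example with uniform dithers

Let $m=2$, $\phi^\top=(1,u^\top)$, and $\kappa=10^{-4}$. In the coordinates $y_1=u^1+u^2/2$ and $y_2=u^1$, define

$$X=\frac{y_1^2}{2}-\frac{\cos\pi y_1}{\pi^2}+\frac{y_2^2}{802},\qquad f_0=\frac\kappa2\big(401y_1^2+40y_1y_2+y_2^2\big).\tag{10}$$

The plant $X$ is convex. The true cost and every model cost are strongly convex, with Lipschitz gradients.

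*Proposition 5.1:* Apply the LS algorithm of [1] to (10). That is, update $u_k$ by gradient steps on $J_{\theta_k}$ with a fixed step size $0<\mu<2/\|\nabla^2f_0\|$, and add independent dithers uniform on $[-1,1]^2$. Let the noise be i.i.d., bounded, centered, of positive variance, and independent of the dithers. Then w.p.1 neither $u_k$ nor $\theta_k$ converges.

The proof is in the Appendix. This does not contradict [1], where the model is assumed correct. For the same plant and model, Algorithm 1 converges by Theorem 3.2.

## VI. Concluding Remarks

When the model is wrong, the shape of the dither affects the stability of adaptive optimization. Gibbs dithers give the LS loop a potential determined by the true plant, and the memory of LS drives the mean dynamics into a compact sublevel set of that potential. This leads to global convergence and, for the convex problems above, to performance guarantees that require no model accuracy.

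We have not established convergence rates or treated polynomially vanishing dithers. Regression on a vector state, and removal of the resets for general regressors, also remain open.

## VII. Appendix

The notation $k^{o(1)}$ means $O(k^\eta)$ for every $\eta>0$. Constants in almost sure bounds may depend on the sample path.

*Lemma 7.1:* Suppose an adapted sequence satisfies, w.p.1 for all large $k$,
$$z_{k+1}=z_k+\frac{g_k+m_{k+1}}{k+1},$$
where $g_k$ is adapted, $\mathbb E[m_{k+1}|\mathcal F_k]=0$, and $\|g_k\|+\mathbb E[\|m_{k+1}\|^2|\mathcal F_k]=k^{o(1)}$. Let $\Psi$ be a deterministic function. Suppose that, w.p.1 for large $k$, $\Psi$ is $C^2$ on the ball of radius $k^{-1/3}$ about $z_k$, with first and second derivatives of size $k^{o(1)}$ there. Then w.p.1, uniformly in $l>k$,

$$\Psi(z_l)-\Psi(z_k)=\sum_{j=k}^{l-1}\frac{\nabla\Psi(z_j)^\top g_j}{j+1}+O(k^{-1/3}).\tag{11}$$

*Proof:* The series $\sum j^{-5/4}\|g_j+m_{j+1}\|^2$ converges because the series of its conditional means does. Thus the steps are $o(j^{-3/8})$, Taylor's formula applies, and the second-order remainders from time $k$ onward sum to $O(k^{-1/3})$.

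The martingale series $\sum j^{1/3}\nabla\Psi(z_j)^\top m_{j+1}/(j+1)$ converges because its conditional variances are summable. Summation by parts bounds the tails of the series without the factor $j^{1/3}$ by $O(k^{-1/3})$. ∎

We call $\nabla\Psi(z_j)^\top g_j$ the *drift* of $\Psi$.

*Lemma 7.2:* In the setting of Theorem 3.1 or Theorem 5.1(a), suppose that w.p.1 there are finitely many resets and $\theta_k$ stays in a compact subset of $\Theta$, which may be random. Then $\theta_k$ converges w.p.1 to a zero of $h$.

*Proof:* By the martingale law of large numbers, $R_k-k^{-1}\sum_{j<k}M(\theta_j)\to0$. So $R_k$ and its inverse are bounded, and Lemma 7.1 applies to $L$ and to the components of $\theta$, viewed as functions of $z$.

By (6), the drift of $L$ is at most $-c\|h\|^2$ for some $c>0$. Since $L(\theta_k)$ is bounded, (11) shows that it has a limit $L_\infty$. Put
$$a_k=\|h(\theta_k)\|+k^{-1/6},\qquad T_k=\sum_{j\ge k}a_j^2/j .$$
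Letting $l\to\infty$ in (11) gives
$$T_k\le C\big(|L(\theta_k)-L_\infty|+k^{-1/3}\big).$$

The Łojasiewicz inequality states that near each point $\vartheta$, an analytic function satisfies $|L-L(\vartheta)|^\alpha\le C\|\nabla L\|$ for some $\alpha\in[1/2,1)$. Cover the compact set of limit points of $\theta_k$ by finitely many such neighborhoods. By (5), for one such $\alpha$ and all large $k$,
$$|L(\theta_k)-L_\infty|^\alpha\le C\|h(\theta_k)\| .$$
Hence $T_k^\alpha\le Ca_k$, and
$$\frac{a_k}{k}=\frac{T_k-T_{k+1}}{a_k}\le C\int_{T_{k+1}}^{T_k}t^{-\alpha}dt .$$
It follows that $\sum\|h(\theta_k)\|/k<\infty$. The drift of $\theta$ is $R^{-1}h$, so (11) shows that $\theta_k$ is Cauchy. Convergence of the same series forces $h=0$ at the limit. ∎

**Proof of Theorem 3.1:** Take $T$ from Lemma 3.2 and write $L(\theta(T))=-3c$. By Lemma 3.1, there is a compact $K\subset\Theta$ that contains $\{L\le-c\}$ and a neighborhood of $\theta([0,T])$. Choose $\alpha>0$ with $2\alpha I\le M\le(2\alpha)^{-1}I$ on $K$, and define the compact set
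$$\mathcal Z=\{(R,b):R^{-1}b\in K,\ \alpha I\le R\le\alpha^{-1}I\}.$$

Suppose a reset occurs at time $n$. Continue (2) without resets until its first exit time $\sigma$ from $\mathcal Z$. Write the recursion as in Lemma 7.1, with $g_k$ the vector field of (4). Before $\sigma$, the vectors $g_k$ and the conditional second moments of $m_{k+1}$ have deterministic bounds. Consider
$$\sup_{l\le\sigma}\Big\|\sum_{k=n}^{l-1}\frac{m_{k+1}}{k+1}\Big\|,\qquad \sup_{l\le\sigma}\Big|\sum_{k=n}^{l-1}\frac{\nabla_zL(z_k)^\top m_{k+1}}{k+1}\Big|,\qquad \sum_{n\le k<\sigma}\|z_{k+1}-z_k\|^2 .$$
By the Doob and Markov inequalities, all three are at most $n^{-1/4}$ with conditional probability at least $1-Cn^{-1/2}$.

Work on this event, with $n$ large. On the time scale $\sum_{j=n}^{k-1}(j+1)^{-1}$, Gronwall's inequality keeps $z_k$ within $o(1)$ of the solution of (4) up to time $T$. That solution lies in the interior of $\mathcal Z$, so the recursion reaches $\{L<-5c/2\}$ before $\sigma$.

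From then on, Taylor's formula and (6) give $L(\theta_l)\le-2c$ for all finite $l\le\sigma$. In particular, $\theta_l\in K$. Summation by parts shows that $R_l$ is within $2n^{-1/4}$ of
$$l^{-1}\Big(nM(\theta_1)+\sum_{k=n}^{l-1}M(\theta_k)\Big),$$
so $\alpha I\le R_l\le\alpha^{-1}I$. Therefore $\sigma=\infty$.

Once the reset count $j$ is large, $K\subset K_j$ and $n\ge j$ is large. Each further reset is then the last with conditional probability at least $1/2$. So there are finitely many resets w.p.1, and $\theta_k$ stays in some $K_j$.

Lemma 7.2 gives convergence to a zero of $h$. There $w=h^1/\varepsilon=0$, and (5) gives $\nabla F=0$. ∎

**Proof of Theorem 3.2:** Theorem 3.1 applies by Example 2. Write $p_\theta=N(u,S^2)$ with $S$ symmetric and positive definite. Up to a constant,
$$F=\mathbb E\,J(u+S\xi)-\varepsilon\log\det S .$$
For the quadratic model, $(u,S)$ and the constant term are smooth coordinates on $\Theta$. For the affine model, the same holds with $S$ fixed.

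The function $F$ is convex in $(u,S)$, as is known in Gaussian variational inference [18]. So the limit minimizes $F$. Any two minimizers have the same $S$, by strict convexity of $-\log\det S$. For fixed $S$, the function $u\mapsto\mathbb E J(u+S\xi)$ is analytic, convex, and level bounded. It cannot be constant on a segment, because it would then be constant on a line. Thus the minimizer $(u_\infty,S)$ is unique, and $w=0$ determines the constant term.

The martingale law of large numbers gives convergence of the average cost to $\bar J=\mathbb E J(u_\infty+S\xi)$. Jensen's inequality gives $\bar J\ge J(u_\infty)$. Part (b) follows by comparing $u_\infty$ with $u^*$.

For (a), compare $(u_\infty,S)$ with $(u^*+t(u_\infty-u^*),\,tS)$ for $0<t<1$. Minimality and convexity give
$$\bar J\le t\bar J+(1-t)J^*-m\varepsilon\log t .$$
Rearrange, divide by $1-t$, and let $t\uparrow1$ to obtain $\bar J-J^*\le m\varepsilon$. If $J$ is a norm, then $F(tu_\infty,tS)=t\bar J-m\varepsilon\log t+\text{const}$ for all $t>0$. Stationarity at $t=1$ gives $\bar J=m\varepsilon$. ∎

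**Proof of Theorem 4.1:** After a linear change of variables, $H=I$. Write $\theta=(\theta^1,-u)$, so that $v_{k+1}=u_k+\sqrt{\varepsilon_k}\,\xi_{k+1}$. We omit the index $k$ when it is clear.

*Step 1: Preliminary bounds.* Let $\tilde\theta_k=\theta_k-\theta^\circ$. Since LS is an orthogonal projection,

$$k\,\tilde\theta_k^\top R_k\tilde\theta_k\le\tilde\theta_1^\top R_1\tilde\theta_1+\sum_{j=2}^k(\rho(v_j)+d_j)^2=O(k)\quad\text{w.p.1}.\tag{12}$$

The last estimate uses $\beta>2$. Since $kR_k\ge R_1$, we get $\|u_k\|=O(\sqrt k)$. Hence $\max_{j\le k}\|v_j\|\le k$ for large $k$.

Fix a unit vector $a$ and a number $\alpha$. For $2\le j\le k$, the event $|\alpha+a^\top v_j|\ge\sqrt{\varepsilon_k}/2$ has conditional probability at least $0.6$. By Azuma's inequality, it occurs for at least $k/2$ indices, except with probability $O(e^{-ck})$.

Take a union bound over a $k^{-2}$-net of $\{\|a\|=1,\ |\alpha|\le2k\}$ and apply the Borel–Cantelli lemma. The case $|\alpha|>2k$ is immediate. Thus, for all large $k$ and all $\omega=(\alpha,a)\in\mathbb R^{m+1}$,

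$$\omega^\top R_k\omega\ge c\,\varepsilon_k\|a\|^2 .\tag{13}$$

Together, (12) and (13) give $\|u_k\|^2\le C/\varepsilon_k$, and then $\operatorname{tr}R_k\le C/\varepsilon_k$. Since $R_{11}=1$, the triangle inequality in the norm defined by $R$ gives
$$|\alpha|\le\|\omega\|_R+\|(0,a)\|_R\le C\varepsilon^{-1}\|\omega\|_R .$$
In summary,

$$\|u\|^2+|\theta^1|+\operatorname{tr}R\le C/\varepsilon,\qquad R\ge c\,\varepsilon^2I .\tag{14}$$

*Step 2: A drift inequality.* Put
$$J^\varepsilon(u)=\mathbb E J(u+\sqrt\varepsilon\,\xi),\qquad G=\nabla J^\varepsilon(u),\qquad U=\theta^1-\tfrac12\|u\|^2+\tfrac12m\varepsilon .$$
Then $w=(J^\varepsilon(u)-U)/\varepsilon$. The quantity $Z$ equals $e^{-U/\varepsilon}$ times a function of $\varepsilon$ alone. Differentiating the Gaussian density gives $h=\varepsilon\,(w,\ wu+G)$.

For $\omega=(-G^\top u,G)$, we have $\omega^\top h=\varepsilon\|G\|^2$ and, by (14), $\omega^\top R\omega\le C\|G\|^2/\varepsilon$. The Cauchy–Schwarz inequality and (7) give

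$$Q\ge\max\{w^2,\ c\,\varepsilon\|G\|^2\}.\tag{15}$$

Treat $\varepsilon$ as an additional coordinate of $z$. Its drift is $O(\varepsilon/\log k)$. Consider
$$\Lambda=W(w-1),\qquad W=e^{A/\varepsilon^2-U/\varepsilon}\quad\text{or}\quad W=e^{(\ell-U)/\varepsilon},$$
where $A$ is an integer and $\ell$ is rational. There are countably many such functions.

Since $\rho$ is bounded, each derivative of its Gaussian smoothing is bounded by a constant times a power of $1/\varepsilon$. The first derivative in $\varepsilon$ is $O(1/\varepsilon)$. By (14), the first two derivatives of $\Lambda$ within distance $k^{-1/3}$ of $z_k$ are at most $C\varepsilon^{-C}e^{C/\varepsilon^2}=k^{o(1)}$. So Lemma 7.1 applies to $\Lambda$ and to $\operatorname{arsinh}\Lambda$.

Also $|\partial_\varepsilon\Lambda|\le CW(1+|w|)\varepsilon^{-3}$. By (6), the drift of $\Lambda$ is
$$W\Big[-Q+O\Big(\frac{1+|w|}{\varepsilon^2\log k}\Big)\Big]=W\big[-Q+(1+|w|)\,o(\varepsilon)\big],$$
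where we used $3\gamma<1$.

Fix $\eta\in(0,1]$. Call $k$ *good* if $|w_k|\le1/2$ and $\|G_k\|\le\eta$, and *bad* otherwise. By (15), at all large bad times,

$$\text{drift of }\Lambda\le-c_\eta\,\varepsilon W(1+|w|),\qquad c_\eta>0.\tag{16}$$

*Step 3: There are infinitely many good times.* Use the first choice of $W$, with $A$ so large that $W\ge1$ along the path. By (16), the drift of $\operatorname{arsinh}\Lambda$ at large bad times is at most $-c_\eta\varepsilon/2$. If all large times were bad, (11) would give
$$\operatorname{arsinh}\Lambda_k\le C-c(\log k)^{1-\gamma}.$$
However, (14) gives $|\operatorname{arsinh}\Lambda_k|\le C(\log k)^{2\gamma}$. This contradicts $2\gamma<1-\gamma$.

*Step 4: Convergence.* Fix a rational $\ell>J^*$ and use the second choice of $W$. Let $u^*$ minimize $J$. At a good time, convexity gives
$$J^\varepsilon(u)\le J^\varepsilon(u^*)+\eta\|u-u^*\| .$$
Since $J^\varepsilon(u)\ge\|u\|^2/4-C$, this bounds $u$ independently of $\eta\le1$. Also $J^\varepsilon(u^*)\to J^*$. If $\eta$ is small enough, then $U\le(\ell+J^*)/2$ at all large good times, and so $\Lambda\le-3$ at those times.

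For any large $k$, apply (11) from the last good time not exceeding $k$. That time tends to infinity by Step 3. Its own drift term is $o(1)$, and all later drift terms are negative by (16). Hence $\Lambda_k\le-1$ for all large $k$. Using $1-w\le e^{-w}$,
$$1\le e^{(\ell-U)/\varepsilon}(1-w)\le e^{(\ell-J^\varepsilon(u))/\varepsilon}.$$
Thus $J^*\le J(u_k)\le J^{\varepsilon_k}(u_k)\le\ell$ eventually. Let $\ell\downarrow J^*$.

Finally, $J^{\varepsilon_k}(u_k)$ is the conditional mean of $J(v_{k+1})$. The conditional variances are bounded because $u_k$ is bounded. The martingale law of large numbers completes the proof. ∎

**Proof of Theorem 5.1:** (a) Identities (5) and (6) hold on $\Theta=\mathbb R^s$. On a periodic solution, $L$ is constant, so $h=0$ and $\theta$ is constant. The equation for $R$ then makes $R$ constant.

The estimate $\theta_k$ is a weighted LS solution, with positive weights, of a system
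$$\phi^\top(i)\theta=\bar x_{k,i},\qquad i=1,\dots,N .$$
Here $\bar x_{k,i}$ is a weighted average of $\phi^\top(i)\theta_1$ and the measurements at input $i$. These averages are bounded w.p.1 by the martingale law of large numbers. By Cramer's rule and the Cauchy–Binet formula, a weighted LS solution is a convex combination of the solutions of the nonsingular $s\times s$ subsystems [19]. So $\theta_k$ is bounded, and Lemma 7.2 applies.

(b) Fix $y$. Write $\langle f,g\rangle=\sum_ip_i(y)f_ig_i$ and $B_{ij}=\partial_j\log p_i(y)$. Since $\mathbf 1^\top Dp=0$, monotonicity applied to $f+t\mathbf 1$ for all real $t$ gives $B\mathbf 1=0$.

For $r\ne0$, define a bilinear form on $r^\perp$ by
$$T_r(f,g)=\langle rf,Bg\rangle,$$
where $rf$ is the componentwise product. Let $S_r$ and $A_r$ be its symmetric and antisymmetric parts.

*Step 1: The signature of $S_r$.* Take $r^\circ=(1,1,1,-1,\dots,-1)$. By monotonicity, $S_{r^\circ}$ is negative definite on the vectors of $(r^\circ)^\perp$ supported on the first three coordinates. It is positive definite on those supported on the other $N-3$ coordinates. Thus $S_r$ has at least two eigenvalues of each sign for all $r$ near $r^\circ$.

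*Step 2: Symmetry forces a Gibbs rule.* Suppose $A_r=0$ for all $r$ near $r^\circ$. After composition with the orthogonal projection onto $r^\perp$, this form is rational in $r$. So it vanishes for all $r\neq0$.

For distinct $i,j,l$, take
$$f=e_i+e_l,\qquad g=e_j,\qquad r=e_i/p_i-e_l/p_l ,$$
where $e_i$ are the coordinate vectors. Then $f,g\in r^\perp$, $T_r(f,g)=B_{ij}-B_{lj}$, and $T_r(g,f)=0$. So the off-diagonal entries in each column of $B$ agree. Since $B\mathbf 1=0$, it follows that $B=\mathbf 1c^\top-\tau I$ for a vector $c$ and a scalar $\tau$.

If this holds at every $y$, then
$$\nabla\log(p_i/p_l)=-\tau(y)(e_i-e_l).$$
Equality of mixed derivatives gives $\partial_j\tau=0$ for $j\notin\{i,l\}$. As $i,l$ are arbitrary, $\tau$ is constant. It is positive by monotonicity, so the rule is Gibbs.

Hence, for a non-Gibbs rule, there are $y$ and $r$ such that $A_r\neq0$ and $S_r$ has at least two eigenvalues of each sign.

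*Step 3: A plane of rotation.* For small $\lambda>0$, the form $S_r-\lambda\langle\cdot,\cdot\rangle$ on $r^\perp$ is nondegenerate and still has at least two eigenvalues of each sign. Choose a basis diagonalizing it, with value $1$ on vectors $f_i$ and value $-1$ on vectors $g_j$. The form vanishes identically on every plane
$$\operatorname{span}\{f_i\pm g_j,\ f_{i'}\pm g_{j'}\},\qquad i\ne i',\ j\ne j',$$
with the signs chosen independently.

If $A_r$ vanished on all these planes, varying the signs would give $A_r=0$. So one of them has a $\langle\cdot,\cdot\rangle$-orthonormal basis $\phi^1,\phi^2$ in which $T_r$ has the matrix
$$\Gamma=\begin{bmatrix}\lambda&\omega\\-\omega&\lambda\end{bmatrix},\qquad\omega\ne0 .$$

*Step 4: A cycle.* Use these two regressors, with $f_0=y$ and $X=tr$. For every $t$, the point $(\theta,R)=(0,I)$ is an equilibrium of (4), and $Dh(0)=t\Gamma-I$. The linearization in $(\theta,R)$ is block triangular. Its eigenvalues are $t\lambda-1\pm\mathrm it\omega$ and $-1$.

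Hopf's theorem [20] gives nonconstant periodic solutions in a smooth family whenever a simple nonreal pair of eigenvalues crosses the imaginary axis with nonzero speed and no other eigenvalue lies on that axis. These conditions hold at $t=1/\lambda$. ∎

**Proof of Proposition 5.1:** For a fixed nominal input $u$ and a uniform dither $\xi$, the slope of the population LS fit is $3\,\mathbb E[\xi X(u+\xi)]$. For the quadratic terms of $X$, this equals their gradient. For the cosine term, use
$$\mathbb E[\xi^1e^{\mathrm i\pi\xi^1}]=\mathrm i/\pi,\qquad \mathbb Ee^{\mathrm i\pi\xi^1}=0,\qquad \mathbb Ee^{\mathrm i\pi\xi^2/2}=2/\pi .$$
In the $y$ coordinates, the fitted slope and the Hessian of $f_0$ are therefore
$$a(y)=\begin{bmatrix}y_1\\ y_2/401+6\pi^{-4}\sin\pi y_1\end{bmatrix},\qquad H=\kappa\begin{bmatrix}401&20\\20&1\end{bmatrix}.$$

Consider the mean dynamics (4) with the uniform dither centered at the model minimizer. An equilibrium satisfies $Hy+a(y)=0$. The first equation gives $|y_1|\le20\kappa|y_2|$. The second gives
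$$|y_2|/401\le(20\kappa+6\pi^{-3})|y_1|\le0.00041\,|y_2| .$$
So $y=0$, and there is a unique equilibrium $z^*$.

In the linearization at $z^*$, the slope components form a closed subsystem with matrix $-I-Da(0)H^{-1}$. Its trace is
$$-2+\kappa^{-1}(120\pi^{-3}-2)>0 .$$
So it has an eigenvalue with positive real part.

If $\theta_k$ converges, then $u_k$ converges to the limiting model minimizer, because the gradient step is a contraction. If $u_k$ converges, then $z_k$ and $\theta_k$ converge by the martingale law of large numbers. In either case $z_k\to z^*$.

On this event $\theta_{k+1}-\theta_k=O(1/k)$, so $u_k$ differs from the model minimizer by $O(1/k)$. Thus
$$z_{k+1}=z_k+\frac{g(z_k)+m_{k+1}+r_{k+1}}{k+1},$$
where $g$ is the smooth mean field. On the same event, the martingale differences $m_{k+1}$ have bounded conditional variances, and the adapted remainders satisfy $\sum\|r_k\|^2<\infty$.

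By the theorem of Brandière and Duflo [21], such a recursion converges to a linearly unstable equilibrium with probability zero, provided that, on the event of convergence, the conditional mean norm of the unstable component of $m_{k+1}$ has a positive lower limit. Here the limiting noise in the slope components is the slope part of $R^{-1}\phi\,(x-\phi^\top\theta)$. Its covariance is nonsingular, because the measurement noise is independent and has positive variance. The condition therefore holds, and $\mathbb P(z_k\to z^*)=0$. ∎
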